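# Self-Adaptive Projective Methods with Steps in Arbitrary Order for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study relaxed CQ methods with self-adaptive step sizes for consistent split feasibility problems in Hilbert spaces. As usual, the constraint functions are continuous and convex, their subdifferentials are bounded on bounded sets, and the relaxation parameters stay in a compact subset of $(0,4)$. Suantai et al. proved convergence when three steps for $Q$ alternate with one step for $C$. We prove weak convergence for any number of steps in any order, provided that both constraints are used infinitely often and the half-spaces have bounded age. For the Halpern-type variant, we find a necessary and sufficient condition on the anchoring parameters for strong convergence to the nearest solution on all problems. Both theorems extend to finitely many constraints under a condition weaker than almost cyclic control. With three constraints and an unrestricted order, both methods can fail to converge even weakly. The construction also gives a weakly divergent product of metric projections onto four closed convex cones.

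**Keywords:** split feasibility problem; relaxed CQ algorithm; self-adaptive step size; unrestricted products; Hilbert space

## 1. Introduction

Let $A$ be a bounded linear operator between real Hilbert spaces, and let $C$ and $Q$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

Byrne [2] solved (1) by the CQ algorithm, which projects onto both sets. For level sets $C=\{c\le0\}$ and $Q=\{q\le 0\}$, Yang [3] used instead the half-spaces $C_n$ and $Q_n$ obtained by linearizing $c$ at $x_n$ and $q$ at $Ax_n$. With $f_n(x)=\frac12\|Ax-P_{Q_n}Ax\|^2$, López et al. [4] removed the need to know $\|A\|$ by using the step
$$T_nx=x-\frac{\rho_nf_n(x)}{\|\nabla f_n(x)\|^2}\nabla f_n(x),\qquad \inf_n\rho_n(4-\rho_n)>0.$$

In 2019, Suantai, Eiamniran, Pholasa and Cholamjiak [5] considered the three-step schemes
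$$x_{n+1}=P_{C_n}T_n^3x_n\qquad\text{and}\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_n}T_n^3x_n. \tag{2}$$
For consistent problems with subdifferentials bounded on bounded sets, they showed that the first scheme converges weakly. The second converges strongly to the solution nearest to $u$ if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

We ask whether the pattern $Q,Q,Q,C$ can be replaced by an arbitrary one. An example is an inner loop that renews its half-space at each step and runs for an unbounded number of steps. The usual proof then breaks down, because many short steps can carry the iterate far between two visits to the same constraint.

For a prescribed order, and without compactness or regularity assumptions, the standard weak convergence theorems for subgradient projections and split problems require each constraint to recur with bounded gaps [6–8]. Tseng [9] allowed slowly growing gaps for firmly nonexpansive mappings. In infinite dimensions, his conclusion concerns a weak cluster point rather than the whole sequence.

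For unrestricted orders, Amemiya and Ando [10] proved weak convergence of products of projections onto finitely many closed subspaces. Dye and Reich [11] proved it for three closed convex sets with a common point; see also [12] for nonexpansive mappings. These results do not cover relaxed CQ steps, which need not even be continuous. The case of more than three convex sets is discussed as an open problem by Borodin and Kopecká [13].

Under the assumptions of [5] on the data and on $\rho_n$, and with half-spaces of bounded age, we obtain the following results.

- For (1), weak convergence holds for every order that uses both constraints infinitely often. For $N$ constraints, it holds under a *return condition* that permits arbitrarily long gaps (Theorem 1).
- For the same orders, we determine exactly which anchoring parameters give strong convergence to the nearest solution on all problems (Theorem 2).
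- For three constraints, neither theorem extends to all orders (Theorem 3). It follows that the theorem of Dye and Reich fails for four sets (Corollary 1). We know of no earlier example of this kind.

Theorems 1 and 2 contain the two convergence theorems of [5].

## 2. Basic Concepts

The following assumptions hold throughout. The spaces $H,H_1,\dots,H_N$ are real Hilbert spaces. For $i\in I=\{1,\dots,N\}$, the operator $A_i:H\to H_i$ is bounded and linear. The function $q_i:H_i\to\mathbb R$ is continuous and convex, and $\partial q_i$ is bounded on bounded sets. We put
$$S_i=\{x:q_i(A_ix)\le0\},\qquad S=\bigcap_{i\in I}S_i,$$
and assume $S\neq\emptyset$. Problem (1) is the case $N=2$, $(A_1,q_1)=(\mathrm{Id},c)$, $(A_2,q_2)=(A,q)$.

A *control* is a sequence $(i_n)_{n\ge0}$ in $I$ in which every index occurs infinitely often. It determines the nondecreasing function
$$r(n)=\min\{m\ge n:\{i_n,\dots,i_m\}=I\}.$$

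**Definition 1.** A control satisfies the *return condition* if there is an integer $L\ge1$ such that, for all $n<m$,
$$i_m\notin\{i_n,\dots,i_{m-1}\}\quad\Longrightarrow\quad\{i_n,\dots,i_{m-1}\}\subset\{i_l:|l-m|\le L\}. \tag{3}$$

In words, when a constraint returns, each constraint used during its absence is used within $L$ steps of the return.

**Remark 1.** Suppose that a control is a concatenation of words of length at most $p$, each omitting at most one index. Then (3) holds with $L=2p$. This is clear if $m-n\le2p$. Otherwise, the $2p$ steps before $m$ contain a whole word, which omits $i_m$ and hence contains all other indices. In particular, (3) holds for:

1. every control when $N=2$;
2. every almost cyclic control, that is, one with bounded gaps;
3. every control with $N=3$ and $i_{n+1}\ne i_n$ for all $n$.

We now define a single step. Fix parameters $\rho_n\in(0,4)$ with $\inf_n\rho_n(4-\rho_n)>0$. Fix also integers $0\le\sigma(n)\le n$ such that the ages $n-\sigma(n)$ are bounded. Enlarging $L$, we assume $n-\sigma(n)\le L$. At step $n$, write $A=A_{i_n}$ and $q=q_{i_n}$, choose $\zeta_n\in\partial q(Ax_{\sigma(n)})$, and set
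$$Q_n=\{y:q(Ax_{\sigma(n)})+\langle\zeta_n,y-Ax_{\sigma(n)}\rangle\le0\},\qquad f_n(x)=\tfrac12\|Ax-P_{Q_n}Ax\|^2,$$
$$y_n=x_n-\frac{\rho_nf_n(x_n)}{\|\nabla f_n(x_n)\|^2}\nabla f_n(x_n). \tag{4}$$
If $f_n(x_n)=0$, we put $y_n=x_n$. Both algorithms below have the form
$$x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,\qquad \alpha_n\in[0,1). \tag{5}$$

**Lemma 1** ([14]). *If $\lim_n\|x_n-z\|$ exists for every $z\in S$, and all weak cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.*

Put $g_n=A^*\zeta_n$ and $\ell_n(x)=q(Ax_{\sigma(n)})+\langle g_n,x-x_{\sigma(n)}\rangle$. Then $\ell_n\le0$ on $S_{i_n}$. If $\ell_n(x_n)>0$, it follows that $g_n\ne0$, and we set $t_n=\ell_n(x_n)/\|g_n\|$. Otherwise we set $t_n=0$. The next estimate is that of [4].

**Lemma 2.** *The step (4) is well defined, $\|y_n-x_n\|\le2t_n$, and*
$$\|y_n-w\|^2\le\|x_n-w\|^2-\tfrac14\rho_n(4-\rho_n)t_n^2\qquad(w\in S_{i_n}). \tag{6}$$

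**Proof.** If $t_n=0$, then $Ax_n\in Q_n$ and $y_n=x_n$. Otherwise $f_n(x_n)=\ell_n(x_n)^2/(2\|\zeta_n\|^2)$ and $\nabla f_n(x_n)=\ell_n(x_n)g_n/\|\zeta_n\|^2$. Hence
$$y_n=x_n-\tfrac12\rho_nt_n\,g_n/\|g_n\|. \tag{7}$$
Now expand the square and use $\langle g_n,x_n-w\rangle\ge\ell_n(x_n)$. ∎

Fix $z\in S$ and put $D=\max\{\|x_0-z\|,\|u-z\|\}$. By (5) and (6), all $x_n$ and $y_n$ lie within distance $D$ of $z$. Hence $G=\sup_n\|g_n\|<\infty$. Define
$$\Delta_n=\|x_n-z\|^2-\|y_n-z\|^2\ge0,\qquad\beta_n=\alpha_n+\Delta_n.$$
We write $\alpha[a,b]=\sum_{n=a}^b\alpha_n$, and similarly $\beta[a,b]$, omitting terms with negative index. For some constant $\Gamma$,
$$t_n\le\Gamma\sqrt{\Delta_n},\qquad\|x_{n+1}-x_n\|\le2\Gamma\sqrt{\Delta_n}+2D\alpha_n. \tag{8}$$
Since $\|x_{n+1}-z\|^2\le\|y_n-z\|^2+D^2\alpha_n$, telescoping gives
$$\beta[a,b]\le D^2+(1+D^2)\,\alpha[a,b]. \tag{9}$$

The next lemma compares weak limits at the times when new constraints enter. For metric projections without anchoring, this idea comes from [11,13].

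**Lemma 3.** *Let $n_k\le m_k$, $x_{n_k}\rightharpoonup w$ and $x_{m_k}\rightharpoonup w'$.*

*(i) If $\beta[n_k,m_k]\to0$ and $w\in S_{i_n}$ whenever $n_k\le n<m_k$, then*
$$\|w'-z\|^2\ge\|w-z\|^2+\|w'-w\|^2.$$

*(ii) If (3) holds, $m_k=r(n_k)$ and $\beta[n_k-2L,m_k+L]\to0$, then $w'\in S$ and*
$$\|w'-z\|^2\ge\|w-z\|^2+\tfrac1N\|w'-w\|^2.$$

**Proof.** (i) For $n_k\le n<m_k$, inequality (6) gives
$$0\ge\|y_n-w\|^2-\|x_n-w\|^2=-\Delta_n-2\langle y_n-x_n,w-z\rangle.$$
As $\|w-z\|\le D$, it follows that
$$\langle x_{n+1}-x_n,w-z\rangle\ge-\tfrac12\Delta_n-2D^2\alpha_n.$$
Summing over $n$ and letting $k\to\infty$, we get $\langle w'-w,w-z\rangle\ge0$. This is the required inequality.

(ii) Let $n_k=m_k^1<\dots<m_k^N=m_k$ be the times of first appearance of the $N$ indices, counted from $n_k$. After passing to a subsequence and relabeling the constraints, we may assume that index $j$ appears at time $m_k^j$ and that $x_{m_k^j}\rightharpoonup w_j$.

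Fix $i\le j$. By (3), there are $l_k$ with $i_{l_k}=i$ and $|l_k-m_k^j|\le L$. By (8), we have $t_{l_k}\to0$, and the mutual distances between $x_{\sigma(l_k)}$, $x_{l_k}$ and $x_{m_k^j}$ tend to zero. Therefore
$$q_i(A_ix_{\sigma(l_k)})=\ell_{l_k}(x_{\sigma(l_k)})\le Gt_{l_k}+G\|x_{\sigma(l_k)}-x_{l_k}\|\to0.$$
Weak lower semicontinuity gives $w_j\in S_i$. Thus $w_j\in S_1\cap\dots\cap S_j$, and in particular $w'=w_N\in S$.

Only the indices $1,\dots,j$ occur at times in $[m_k^j,m_k^{j+1})$. So (i) yields
$$\|w_{j+1}-z\|^2\ge\|w_j-z\|^2+\|w_{j+1}-w_j\|^2.$$
Sum over $j<N$ and apply the Cauchy–Schwarz inequality. ∎

## 3. Weak Convergence Result

**Algorithm 1.** Choose $x_0\in H$ and a control. For $n\ge0$, compute $y_n$ by (4) and set $x_{n+1}=y_n$.

**Remark 2.** For (1), take the periodic control $2,2,2,1$ and $\sigma(n)=4\lfloor n/4\rfloor$. Use a common relaxation parameter in the first three steps of each period, and the parameter $2$ in the fourth. Then $(x_{4n})$ is the first scheme in (2). By (7), its three $Q$-steps all move along the same vector. Algorithm 1 also allows a new half-space at every step.

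**Theorem 1.** *Under the assumptions of Section 2, let the control satisfy the return condition. Then the sequence generated by Algorithm 1 converges weakly to a point of $S$. For the SFP (1), this holds for every control.*

**Proof.** Take $\alpha_n=0$ and $u=x_0$ in (5). For every $z\in S$, the sequence $\|x_n-z\|$ is nonincreasing and $\sum_n\beta_n<\infty$.

Let $x_{n_k}\rightharpoonup w$ with $n_k\to\infty$. Passing to a subsequence, we may assume $x_{r(n_k)}\rightharpoonup w'$. Lemma 3(ii) applies with any $z\in S$ and gives $w'\in S$. Applying it again with $z=w'$, we obtain $0\ge\|w-w'\|^2$. Thus $w=w'\in S$, and Lemma 1 gives weak convergence. The last assertion follows from Remark 1. ∎

## 4. Strong Convergence Result

We now add the anchoring step of Halpern [15].

**Algorithm 2.** Choose $x_0,u\in H$, a control, and $\alpha_n\in[0,1)$. For $n\ge0$, compute $y_n$ by (4) and set $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$.

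**Theorem 2.** *Under the assumptions of Section 2, let the control satisfy the return condition, which is automatic for (1). Suppose that*

*(a) $\sum_n\alpha_n=\infty$;*

*(b) $\alpha[n,r(n)]\to0$.*

*Then the sequence generated by Algorithm 2 converges strongly to $P_Su$. Conversely, if (a) or (b) fails, this conclusion fails for some problem in $\mathbb R$ and some $x_0,u$, with the same control and parameters.*

For a control with bounded gaps, (b) says only that $\alpha_n\to0$. Anchoring at every fourth step in Remark 2 therefore recovers the strong convergence theorem of [5].

**Proof.** Put $z=P_Su$. We may assume $D>0$. Fix $\delta>0$, and call $n$ *bad* if $\langle u-z,x_n-z\rangle>\delta$. A *chain* is a list of bad indices $n^1,\dots,n^J$ with $r(n^j)<n^{j+1}$ for $j<J$. Fix an integer $J>ND^4/\delta^2$.

We first show that there is $\eta>0$ such that every chain of length $J$ satisfies
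$$\beta[n^1-2L,\;r(n^J)+L]\ge\eta. \tag{10}$$
Otherwise, there are chains $(n_k^j)_{j\le J}$ for which these sums tend to zero. Along a subsequence, $x_{n_k^j}\rightharpoonup w_j$ and $x_{r(n_k^j)}\rightharpoonup w_j'$ for every $j$.

Lemma 3(ii) gives $w_j'\in S$, so $\langle u-z,w_j'-z\rangle\le0$. Since $\langle u-z,w_j-z\rangle\ge\delta$, we have $\|w_j'-w_j\|\ge\delta/D$. The same lemma now gives
$$\|w_j'-z\|^2\ge\|w_j-z\|^2+\frac{\delta^2}{ND^2}.$$
Because $w_j'\in S$, Lemma 3(i) gives $\|w_{j+1}-z\|\ge\|w_j'-z\|$ for $j<J$. Hence $D^2\ge J\delta^2/(ND^2)$, contrary to the choice of $J$. This proves (10).

Next, fix $T>0$. For large $b$, let $a$ be the largest index with $\alpha[a,b]\ge T$. Then $\alpha[a,b]\le T+1$, and $a\to\infty$ as $b\to\infty$ by (a). By (b), for large $b$,
$$\alpha[a-2L,\;r(b+1)+L]\le T+2.$$

Construct a chain $n^1,\dots,n^P$ in $[a+1,b+1]$, possibly empty, by always taking the first available bad index. The disjoint intervals $[n^j,r(n^j)]$ cover all bad indices in $[a+1,b+1]$.

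This chain contains $\lfloor P/J\rfloor$ successive chains of length $J$. Each integer belongs to at most $3L+1$ of the corresponding intervals in (10). Thus (9) and (10) give
$$\lfloor P/J\rfloor\,\eta\le(3L+1)\big(D^2+(1+D^2)(T+2)\big).$$
So $P$ is bounded independently of $b$, and (b) implies
$$E_b:=\sum_{\substack{a\le n\le b\\ n+1\text{ bad}}}\alpha_n\le P\sup_{n>a}\alpha[n-1,r(n)]\to0.$$

Finally, (5) and (6) give
$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\langle u-z,x_{n+1}-z\rangle.$$
Iterating from $a$ to $b$, we obtain
$$\|x_{b+1}-z\|^2\le D^2\exp(-T)+2\delta+2D^2E_b.$$
Letting $b\to\infty$, then $T\to\infty$, and then $\delta\to0$ proves that $x_n\to z$.

For the converse, let all spaces be $\mathbb R$, and take $A_i=\mathrm{Id}$, $u=1$ and $x_0=0$. If (a) fails, take all $q_i\equiv0$. Then $P_Su=1$, but $1-x_n=\prod_{k<n}(1-\alpha_k)$ has a positive limit.

If (b) fails, there are $\varepsilon>0$, an index $i$, and infinitely many $n$ with $\alpha[n,r(n)]\ge\varepsilon$ and $i_{r(n)}=i$. Take $q_i(x)=x$ and let the other functions be zero, so that $P_Su=0$. Suppose $x_n\to0$. Then $y_n\to0$ by (6), and $\alpha_n\to0$ by (5). For the chosen $n$, index $i$ is absent from the times in $[n,r(n))$, so
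$$1-x_{r(n)}=(1-x_n)\prod_{k=n}^{r(n)-1}(1-\alpha_k).$$
The product tends to $1$. Hence $\alpha[n,r(n)]\to0$ along these $n$, a contradiction. ∎

## 5. Examples of Divergence

We show that two is the largest number of constraints for which the order can be arbitrary.

**Theorem 3.** *Let $H$ be a separable infinite-dimensional real Hilbert space. Take $N=3$, $A_i=\mathrm{Id}$, $\rho_n=2$ and $\sigma(n)=n$. For each of Algorithms 1 and 2, there are $1$-Lipschitz sublinear functions $q_1,q_2,q_3$, a control, a starting point and a unit vector $a_0$ such that $\langle x_n,a_0\rangle$ takes each of the values $0$ and $1$ infinitely often. For Algorithm 2, this occurs with a suitable anchor and with parameters satisfying (a) and (b).*

Here $0\in S$, but $(x_n)$ does not converge weakly.

We first construct a three-colored polygonal path that oscillates in the direction $a_0$. We then turn it into a sequence of projections onto half-spaces, and merge the half-spaces of each color into one function. Slow rotation with little loss of norm is an idea of Hundal [16]. The use of widely separated scales to make a few sets imitate many projections follows Kopecká and Paszkiewicz [17]. Auxiliary notation is local to this section.

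### 5.1. A three-colored path

In $L_2(\mathbb R)$, let $\gamma(t)$ be the function $x\mapsto(4/\pi)^{1/4}\exp(-2(x-t)^2)$. Then $\langle\gamma(t),\gamma(t')\rangle=\exp(-(t-t')^2)$. For $j\ge0$, define $a_j$, $\varepsilon_j>0$ and $b_j$ by
$$a_j=\exp\Big(\sum_{k=1}^j\frac2{k^2}\Big)\,\gamma\Big(\sum_{k=1}^j\frac1k\Big),\qquad1-3\varepsilon_j=\exp\Big(-\frac1{(j+1)^2}\Big),\qquad b_j=(1-3\varepsilon_j)a_{j+1}-a_j.$$
We have $\|a_0\|=1$ and $\|a_j\|\le R:=\exp(\pi^2/3)$. The formula for the inner products gives
$$\langle a_j,a_s\rangle>0,\qquad\lim_{s\to\infty}\langle a_j,a_s\rangle=0,\qquad\langle b_j,a_s\rangle\ge0\quad\text{for }s\ge j. \tag{11}$$
The last inequality is an equality for $s=j$. Put
$$\Sigma_s=\{\lambda a_s+\lambda'a_{s+1}:\lambda,\lambda'\ge0,\ \tfrac13\le\lambda+\lambda'\le2\},$$
$$\kappa_s=\min\{\langle a_{j+1},p\rangle:j\le s,\ p\in\Sigma_0\cup\dots\cup\Sigma_s\}>0.$$

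We choose $Y_s$, $\Lambda_s$ and $M_s$ recursively, in this order. Take $Y_0=1$. For $s\ge1$, take $Y_s\in(0,2^{-s}]$ with
$$Y_s^2\le2^{-s}\kappa_s\min_{j<s}\frac{\varepsilon_j}{M_j}. \tag{12}$$
Set $\Lambda_s=4R^2/Y_s$. Take a positive integer $M_s$ so large that $\delta_s=\Lambda_s/M_s$ satisfies
$$\delta_s\le Y_s,\qquad\Lambda_s\delta_s\le\min\{\varepsilon_s\kappa_s,2^{-s}\}. \tag{13}$$

Let $E=L_2(\mathbb R)\oplus\ell_2$. Choose orthonormal vectors $e,v_0,v_1,\dots,w_0,w_1,\dots$ in the second summand, and put $o_j=\sum_{l>j}Y_lv_l$.

A *move* is an oriented segment with a color in $\{1,2,3\}$. *Stage $j$* starts at $a_j$ and repeats the following four moves $M_j$ times.

| Color | Displacement |
|---|---|
| 3 | $\varepsilon_ja_{j+1}/M_j+o_j$ |
| 1 | $(b_j+\Lambda_jv_j)/M_j$ |
| 3 | $\varepsilon_ja_{j+1}/M_j-o_j$ |
| 2 | $(\varepsilon_ja_{j+1}-\Lambda_jv_j)/M_j$ |

The stage ends at $a_{j+1}$. Since $1-3\varepsilon_s>1/3$, every endpoint of a move in stage $s$ has the form
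$$P=p+\theta o_s+yv_s,\qquad p\in\Sigma_s,\quad\theta\in\{0,1\},\quad y\in\{0,\delta_s\}. \tag{14}$$
For moves of color 1 we have $\theta=1$, and for moves of color 2 we have $\theta=0$.

**Lemma 4.** *Let $d$ be the displacement of a move in stage $j$. Let $P$ be an endpoint of a move of the same color in any stage $s$. Then $\langle d,P\rangle\ge0$.*

**Proof.** Write $P$ as in (14).

*Color 1.* If $s\ge j$, use (11) and $\langle v_j,P\rangle\ge0$. If $s<j$, then $\langle v_j,P\rangle=Y_j$. As $\|b_j\|,\|p\|\le2R$, we get $M_j\langle d,P\rangle\ge-4R^2+\Lambda_jY_j=0$.

*Color 2.* If $s\ne j$, then $\langle v_j,P\rangle=0$ and (11) applies. If $s=j$, then $M_j\langle d,P\rangle\ge\varepsilon_j\kappa_j-\Lambda_j\delta_j\ge0$.

*Color 3.* The $v_l$-coordinate of $P$ lies in $[0,Y_l]$ and vanishes for $l<s$. Hence (12) gives
$$0\le\langle o_j,P\rangle\le\sum_{l>j,\ l\ge s}Y_l^2\le\frac{\varepsilon_j}{M_j}\langle a_{j+1},p\rangle.$$
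This covers both displacements of color 3. ∎

We now repeat longer and longer initial parts of this path. By (11), we can choose integers $1\le K_0<K_1<\cdots$ such that
$$\langle a_{K_m},a_s\rangle\le2^{-m-1}\qquad(s\ge K_{m+1}). \tag{15}$$
Put
$$B=4R+12,\qquad c_0=2(B^2+2),\qquad u=c_0a_0,\qquad\eta_m=5-2^{2-m},\qquad U_m=a_0+Rw_m+\eta_me.$$
For Algorithm 1 let $\vartheta_m=0$, and for Algorithm 2 let $\vartheta_m=1/(2c_0(m+1))$. For $m\ge0$, *round $m$* starts at $U_m$ and has three parts.

**(I)** Perform stages $0,\dots,K_m-1$, translated by $Rw_m+\eta_me$.

**(II)** With $s=K_{m+1}$, repeat $M_s$ times the pair of moves
$$\text{color 1: }\ \frac{-a_{K_m}+Rw_m+\Lambda_sv_s+2^{-m}e}{M_s},\qquad\text{color 2: }\ \frac{-\Lambda_sv_s+2^{-m}e}{M_s}.$$
This part ends at $2Rw_m+\eta_{m+1}e$. Its endpoints have the form
$$(1-\theta)a_{K_m}+(1+\theta)Rw_m+yv_s+\eta e,\qquad\theta\in[0,1],\quad y\in\{0,\delta_s\},\quad\eta\in[1,5]. \tag{16}$$

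**(III)** Make one move of color 2 to the point $U'_{m+1}=(U_{m+1}-\vartheta_mu)/(1-\vartheta_m)$.

Note that $c_0\vartheta_m\le\frac12$. Every endpoint has norm at most $B$, and its $L_2$-part is a nonnegative combination of the $a_j$. Its $v$- and $w$-coordinates are nonnegative, and its $e$-coordinate is at least $1$.

**Lemma 5.** *List the moves of all rounds in order. Let $d$ be the displacement of one move. Let $P$ be its terminal point or an endpoint of a later move of the same color. Then $\langle d,P\rangle\ge0$.*

**Proof.** Suppose that the move belongs to round $m$.

*The move is in part (I), stage $j<K_m$.* If $P$ comes from a part (I), apply Lemma 4, since $d$ is orthogonal to the translations. Otherwise the color is 1 or 2, and $\langle v_j,P\rangle=0$. For color 2, the positivity in (11) suffices. For color 1, the $L_2$-part of $P$ is a nonnegative multiple of some $a_{K_{m'}}$ with $m'\ge m$. The last inequality in (11) then applies.

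*The move is in part (II) and has color 2.* Let $s=K_{m+1}\ge m$. Every endpoint of a move of color 2 has $v_s$-coordinate at most $\delta_s$. By (13), $M_s\langle d,P\rangle\ge-\Lambda_s\delta_s+2^{-m}\ge0$.

*The move is in part (II) and has color 1.* With $s=K_{m+1}$, the only term of $M_s\langle d,P\rangle$ that can be negative is $-\langle a_{K_m},P\rangle$. There are three cases.

- If $P$ belongs to the same part (II), then $\langle a_{K_m},P\rangle\le R^2\le R\langle w_m,P\rangle$ by (16).
- If $P$ belongs to a stage with index less than $s$, then $\langle a_{K_m},P\rangle\le2R^2\le\Lambda_sY_s=\Lambda_s\langle v_s,P\rangle$.
- If $P$ belongs to a stage with index at least $s$, or to a later part (II), then $\langle a_{K_m},P\rangle\le2^{-m}\le2^{-m}\langle e,P\rangle$ by (15).

*The move is in part (III).* Here $d+2Rw_m$ is a nonnegative combination of $a_0$, $w_{m+1}$ and $e$, while $\langle w_m,P\rangle=0$. ∎

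### 5.2. From moves to projections

A projection onto a half-space containing $0$ cannot increase the norm. We therefore add coordinates that absorb the changes of norm along the path.

**Lemma 6.** *Let $p,p'\in E$ have norm at most $B$, and suppose that $d=p'-p\ne0$ and $\langle d,p'\rangle\ge0$. Let $h,h'$ be orthonormal vectors orthogonal to $E$. Let $\omega,\varphi>0$, and suppose that $x=p+\varphi h$ satisfies $\|x\|^2\ge B^2+1+\omega$.*

*Then there is a finite sequence $x=x^0,\dots,x^J=p'+\varphi'h'$, with $\varphi'>0$ and $\|x^J\|^2\ge\|x\|^2-\omega$, such that:*

1. *each increment $x^{i+1}-x^i$ is nonzero, is orthogonal to $x^{i+1}$, and has nonnegative inner product with every $x^j$, $j>i$;*
2. *each $x^i$ is a point of $[p,p']$ plus a nonnegative combination of $h$ and $h'$;*
3. *each increment has the form $\lambda d+\lambda'h+\lambda''h'$ with $\lambda,\lambda''\ge0$.*

**Proof.** Choose an integer $M\ge8B^2$ with $(4B^2+16B^4)/M\le\omega/2$. For $0\le i\le M$, put $p_i=p+id/M$ and $x^i=p_i+\varphi_ih$. Here $\varphi_0=\varphi\ge1$, and $\varphi_{i+1}$ is the larger root of
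$$\varphi_{i+1}(\varphi_i-\varphi_{i+1})=\langle d,p_{i+1}\rangle/M. \tag{17}$$

If $\varphi_i\ge1$, this root exists and is at least $1/2$, because $|\langle d,p_{i+1}\rangle|\le2B^2$. Consequently,
$$\|x^{i+1}-x^i\|^2\le(4B^2+16B^4)/M^2.$$
Equation (17) says that $x^{i+1}-x^i\perp x^{i+1}$. By Pythagoras' theorem, the total loss of squared norm so far is at most $\omega/2$. Thus $\varphi_{i+1}\ge1$, and the induction continues.

Put $\chi_i=\langle d,p_i\rangle/\varphi_i$. Then $x^{i+1}-x^i=(d-\chi_{i+1}h)/M$, and
$$\langle x^{i+1}-x^i,x^j\rangle=\varphi_j(\chi_j-\chi_{i+1})/M.$$
For $j=i$, the left side equals $-\|x^{i+1}-x^i\|^2<0$. So $(\chi_i)$ is increasing, and the expression is nonnegative for $i<j\le M$.

Next, take a large integer $M'\ge2$ and put $\theta=\pi/(2M')$. Continue with
$$x^{M+l}=p'+\varphi_M(\cos\theta)^l\big(\cos(l\theta)h+\sin(l\theta)h'\big),\qquad0\le l\le M'.$$
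Since $(\cos\theta)^{M'}\to1$, the additional loss is at most $\omega/2$ for large $M'$. The increment ending at $x^{M+l}$ is a positive multiple of $-\sin(l\theta)h+\cos(l\theta)h'$, so it satisfies properties 1 and 3.

It remains to test the first $M$ increments against the new points. The $h$-coordinate $t$ of a new point lies in $[0,\varphi_M]$. The affine function $t\mapsto\langle d,p'\rangle-\chi_{i+1}t$ is nonnegative at both ends of this interval, and hence throughout it. ∎

### 5.3. Construction of the constraints

**Proof of Theorem 3.** Identify $H$ with $E\oplus\ell_2$, and let $(h_k)_{k\ge0}$ be an orthonormal basis of the new summand. Start at $x_0=U_0+\varphi h_0$, where $\varphi>0$ is chosen so that $\|x_0\|^2=B^2+2$.

Number the moves by $k\ge0$. Replace move $k$ by the sequence from Lemma 6, with $h=h_k$, $h'=h_{k+1}$ and $\omega=2^{-k-1}$. Give all its steps the color of the move. At the end of round $m$, replace the current point $y$ by $\vartheta_mu+(1-\vartheta_m)y$. This changes its $E$-part from $U'_{m+1}$ to $U_{m+1}$.

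We check that Lemma 6 always applies. Its condition $\langle d,p'\rangle\ge0$ follows from Lemma 5. At the end of a round, $\langle u,y\rangle\ge c_0/2=B^2+2$, so
$$\|\vartheta_mu+(1-\vartheta_m)y\|^2\ge(1-2\vartheta_m)\|y\|^2+2\vartheta_m\langle u,y\rangle\ge\min\{\|y\|^2,B^2+2\}.$$
By induction, the squared norm before move $k$ is at least $B^2+1+2^{-k}$, as required. The steps do not increase the norm, so all points have norm at most $c_0$.

Let step $n$ lead from $x_n$ to $y_n$ and have color $i_n$. Then (5) holds, with $\alpha_n=\vartheta_m$ at the last step of round $m$ and $\alpha_n=0$ otherwise. Every round uses all three colors. Hence $(i_n)$ is a control, and $\alpha[n,r(n)]\le\vartheta_m+\vartheta_{m+1}$ for $n$ in round $m$. In the case of Algorithm 2, conditions (a) and (b) therefore hold.

Put $t_n=\|x_n-y_n\|>0$ and $\nu_n=(x_n-y_n)/t_n$. Then $\langle\nu_n,y_n\rangle=0$ and $\langle\nu_n,x_n\rangle=t_n$. Moreover,
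$$\langle\nu_l,x\rangle\le0\qquad\text{if } l<n,\quad i_l=i_n,\quad x\in[x_n,y_n]. \tag{18}$$
If both steps come from the same move, this is property 1 of Lemma 6. Suppose that step $l$ comes from move $k$ and step $n$ from a later move. Then $x$ has zero $h_k$-coordinate and nonnegative $h_{k+1}$-coordinate, so (18) follows from properties 2 and 3 and Lemma 5.

Set $\xi_n=\min\{t_n,2^{-n-3}\}$, $\mu_0=1$ and $\mu_{n+1}=\mu_n\xi_n/(2c_0)$. Define
$$q_i(x)=\sup\{\mu_l\langle\nu_l,x\rangle:i_l=i\},\qquad i=1,2,3.$$
These functions are sublinear and $1$-Lipschitz.

Let $x\in[x_n,y_n]$. In the supremum defining $q_{i_n}(x)$, the terms with $l<n$ are nonpositive by (18). Those with $l>n$ are at most $\mu_{n+1}c_0=\mu_n\xi_n/2$. Thus
$$q_{i_n}(x)=\mu_n\langle\nu_n,x\rangle\qquad\text{if }x\in[x_n,y_n]\text{ and }\langle\nu_n,x\rangle\ge\xi_n/2. \tag{19}$$

At $x_n$, the $n$th term exceeds every other term by at least $\mu_n\xi_n/2$. Hence $q_{i_n}$ is linear near $x_n$, and its only subgradient there is $\mu_n\nu_n$. By (7), the step (4) with $\rho_n=2$ produces $x_n-t_n\nu_n=y_n$. So the constructed sequence is the one generated by the algorithm.

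Finally, $\langle x_n,a_0\rangle=1$ at the start of every round, and $\langle x_n,a_0\rangle=0$ at the end of every part (II). ∎

**Corollary 1.** *In a separable infinite-dimensional real Hilbert space, there are four closed convex cones, one of them a hyperplane, and a sequence of successive metric projections onto them that does not converge weakly. Each cone is used infinitely often.*

**Proof.** Use the example for Algorithm 1, in which $y_n=x_{n+1}$. In $H\oplus\mathbb R$, let $C_0=H\times\{0\}$, identified with $H$, and let $C_i=\operatorname{epi}q_i$ for $i=1,2,3$. The maps $F_i=P_{C_0}P_{C_i}:H\to H$ are nonexpansive.

Let $x\in[x_n,x_{n+1}]$ with $t=\langle\nu_n,x\rangle\ge\xi_n$. The half-space $\{(y,s):s\ge\mu_n\langle\nu_n,y\rangle\}$ contains $C_{i_n}$. The projection of $(x,0)$ onto this half-space is
$$\Big(x',\frac{\mu_nt}{1+\mu_n^2}\Big),\qquad x'=x-\frac{\mu_n^2t}{1+\mu_n^2}\,\nu_n.$$
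Here $x'\in[x_n,x_{n+1}]$ and $\langle\nu_n,x'\rangle=t/(1+\mu_n^2)\ge\xi_n/2$. By (19), this projection lies in $C_{i_n}$. Hence $F_{i_n}x=x'$.

On the segment, $\langle\nu_n,x\rangle=\|x-x_{n+1}\|$. It follows that some integer $p_n\ge1$ satisfies
$$\|F_{i_n}^{p_n}x_n-x_{n+1}\|<\xi_n.$$
Put $\tilde x_0=x_0$ and $\tilde x_{n+1}=F_{i_n}^{p_n}\tilde x_n$. By nonexpansiveness, $\|\tilde x_n-x_n\|\le\sum_l\xi_l\le\frac14$. Thus $\langle\tilde x_n,a_0\rangle$ is infinitely often at least $\frac34$ and infinitely often at most $\frac14$. Since $(\tilde x_n)$ is a subsequence of an orbit of successive projections onto $C_0,\dots,C_3$, that orbit does not converge weakly. ∎

**Remark 3.** With $A_i=\mathrm{Id}$, $q_i=\operatorname{dist}(\cdot,C_i)$, $\sigma(n)=n$ and $\rho_n=2$, the step (4) is a metric projection. Immediate repetitions can then be deleted. Theorem 1 and Remark 1 therefore recover the three-set theorem of [11], and Corollary 1 shows that the number three is optimal.

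## 6. Conclusions

Under the assumptions of [5], and with half-spaces of bounded age, the self-adaptive relaxed CQ method converges weakly in every order that uses both constraints infinitely often. Its anchored form converges strongly to the nearest solution on all problems exactly when (a) and (b) hold. For three or more constraints, the return condition is sufficient, and some restriction on the order is needed in infinite dimensions. We do not claim that the return condition is necessary, and we leave open the description of all controls that guarantee weak convergence.
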